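\documentclass{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\regret}{\mathrm{regret}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\muhat}{\hat{\mu}}
\newcommand{\ucb}{\overline{\mu}}
\newcommand{\ep}{\epsilon}
\newcommand{\e}{\mathrm{e}}
\newcommand{\lo}{\mathrm{O}}
\newcommand{\so}{\mathrm{o}}

\title{Sharp Remainder Terms for the KL-UCB and KL-UCB+ Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\allowdisplaybreaks[4]

\begin{abstract}
This note studies the KL-UCB$(\alpha)$ policy for the stochastic $K$-armed bandit, which is KL-UCB for $\alpha=0$ and KL-UCB+ for $\alpha=1$. We prove a finite-time regret bound with the exact leading constant and a remainder independent of the horizon $T$. It gives the negative $\log\log T$ term conjectured by Honda. The remainder has a transition at $\alpha=1/2$. For $\alpha<1/2$, the regret on every Bernoulli problem and at every horizon is at most the Lai--Robbins term plus $\lo(K)$, with no dependence on the gaps. For $\alpha>1/2$ no such bound holds, and we determine the exact order of the remainder in the gap $\Delta$, which is $\Delta^{-3/2}$ for KL-UCB+. We also expand the regret up to $\so(1)$ under a non-arithmeticity condition.
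\end{abstract}

\section{Overview}
For Bernoulli bandits, the regret of a consistent policy is asymptotically at least the Lai--Robbins term $\sum_i\Delta_i(\log T)/d(\mu_i,\mu^*)$ \cite{lai}. Policies based on KL confidence bounds attain it \cite{lai87}\cite{burnetas}. For KL-UCB with exploration function $\log t+3\log\log t$, the finite-time bound of \cite{cappe} exceeds this term by $\lo(\sqrt{\log T})$. The KL-UCB+ policy of \cite{garivier} uses the smaller function $\log(t/N_i(t))$, where $N_i(t)$ counts the pulls of arm $i$.

Honda \cite{honda} proved the asymptotic optimality of the whole family $\log(t/N_i(t)^\alpha)$. His bound contains a slack $\ep$ in the leading constant and a remainder of order $\ep^{-2\alpha-4}$. For KL-UCB+ the best choice of $\ep$ leaves an excess of order $(\log T)^{6/7}$. He conjectured that for $\alpha>0$ the true second-order term is negative and at least of size $\log\log T$.

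Such terms are known for other policies. They were obtained for IMED \cite{imed} and for KL-UCB-Switch with a known horizon \cite{switch}, with problem-dependent remainders. For Gaussian rewards and a known horizon, Ren and Zhang \cite{ren} bound the regret of two UCB policies by the Lai--Robbins term plus $\lo(\sum_i1/\Delta_i)$, and obtain a negative second-order term by tuning the exploration level to $T$. These results do not cover the anytime policies considered here.

In this note we remove the slack from Honda's bound, prove his conjecture with the exact coefficient, and find the true size of the remainder. In particular, we show that KL-UCB with exploration function $\log t$ satisfies
\begin{align}
\E[\regret(T)]\le\sum_{i:\Delta_i>0}\frac{\Delta_i\log T}{d(\mu_i,\mu^*)}+CK\label{headline}
\end{align}
on Bernoulli problems, where $C$ is a universal constant. Regret curves lying below the Lai--Robbins term are familiar from simulations \cite{gms}, but we know of no earlier proof of \eqref{headline} for any anytime policy. We also show that \eqref{headline} is false for KL-UCB+.

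We keep the waiting-time view of the optimal arm from \cite{dmed}\cite{imed}\cite{honda}. We estimate the waiting time by a boundary-crossing argument in the spirit of \cite{lai88}\cite{maillard}, with constants uniform in the means. For a suboptimal arm, we compare the number of pulls with a first passage time and apply Wald's identity. The treatment of this passage time, including the constant $-1/2$ on which \eqref{headline} rests, and the mixture change of measure in our lower bound follow classical ideas of sequential analysis \cite{laisieg}\cite{woodroofe}. The lower bound exploits long underestimation of the optimal arm, the mechanism behind the heavy regret tails found in \cite{fan}.

\section{Problem Setting}
There are $K\ge2$ arms. The $n$-th pull of arm $i$ returns $r_{i,n}\in[0,1]$. All rewards are independent, and those of arm $i$ have a common distribution with mean $\mu_i$ and variance $\sigma_i^2$. We call the problem Bernoulli if these distributions are $\Ber(\mu_i)$. Let $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$, and fix an optimal arm $i^*$, which need not be unique. Throughout, $\mu^*<1$, some $\Delta_i$ is positive, and $T\ge K$.

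We write $\muhat_{i,n}$ for the average of $r_{i,1},\dots,r_{i,n}$ and $N_i(t)$ for the number of pulls of arm $i$ before round $t$. Thus $\regret(T)=\sum_i\Delta_iN_i(T+1)$. Let $d(x,y)$ be the KL divergence from $\Ber(x)$ to $\Ber(y)$. For $\alpha\ge0$ put $f(t,n)=\max\{0,\log(t/n^\alpha)\}$ and
\begin{align*}
\ucb_i(t)=\sup\left\{\mu\in[0,1]:N_i(t)\,d(\muhat_{i,N_i(t)},\mu)\le f(t,N_i(t))\right\}.
\end{align*}
The policy is shown in Algorithm~\ref{alg}. The positive part in $f$ is absent from \cite{honda}. It has no effect for $\alpha\le1$, and for $\alpha>1$ it keeps the set above nonempty.

\begin{algorithm}[t]
\DontPrintSemicolon
Pull arm $t$ in rounds $t=1,\dots,K$.\;
\For{$t>K$}{
Pull an arm with the largest $\ucb_i(t)$, breaking ties uniformly at random.
}
\caption{KL-UCB$(\alpha)$ Policy}\label{alg}
\end{algorithm}

For a suboptimal arm let $d_i=d(\mu_i,\mu^*)$, and define $n_i>0$ and $h_i$ by
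\begin{align*}
n_i^\alpha\e^{n_id_i}=T,\qquad h_i=\frac{\mu^*(1-\mu_i)}{\Delta_i^2}\in[1,\Delta_i^{-2}].
\end{align*}
Then $n_i\le\max\{1,(\log T)/d_i\}$, and for a fixed problem
\begin{align}
n_i=\frac{\log T-\alpha\log\log T+\alpha\log d_i}{d_i}+\so(1).\label{ni}
\end{align}
Let $\Delta_{\min}$ be the smallest positive gap and $h_{\max}$ the corresponding value of $h_i$, which is the largest one. Finally, for $x\ge1$ let
\begin{align*}
\Psi_\alpha(x)=\begin{cases}
x^{\alpha/2+3/4},&\alpha<3/2,\\
x^{3/2}\log(\e x),&\alpha=3/2,\\
x^\alpha,&\alpha>3/2.
\end{cases}
\end{align*}

\section{Result}
In the following theorems the policy is KL-UCB$(\alpha)$, and $C_\alpha,c_\alpha>0$ depend only on $\alpha$.

\begin{theorem}\label{upper}
For every $\alpha\ge0$, every problem and every $T$,
\begin{align*}
\E[\regret(T)]\le\sum_{i:\Delta_i>0}\Delta_i(n_i+C_\alpha h_i)+C_\alpha\Delta_{\min}\Psi_\alpha(h_{\max}).
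\end{align*}
\end{theorem}

\begin{theorem}\label{free}
For every $\alpha\in[0,1/2)$, every Bernoulli problem and every $T$,
\begin{align*}
\E[\regret(T)]\le\sum_{i:\Delta_i>0}\Delta_in_i+C_\alpha K.
\end{align*}
\end{theorem}

\begin{theorem}\label{lower}
Let $\alpha>1/2$ and let $\Delta>0$ be sufficiently small. For two Bernoulli arms with $(\mu_1,\mu_2)=(1/2+\Delta,1/2)$ and $T=\lceil\e^{1/\Delta}\rceil$,
\begin{align*}
\E[\regret(T)]\ge\frac{\Delta\log T}{d_2}+c_\alpha\Delta\Psi_\alpha(\Delta^{-2}).
\end{align*}
\end{theorem}

For a suboptimal arm $i$, consider the random walk
\begin{align}
\ell_n=X_1+\dots+X_n,\qquad X_k=r_{i,k}\log\frac{\mu_i}{\mu^*}+(1-r_{i,k})\log\frac{1-\mu_i}{1-\mu^*},\label{walk}
\end{align}
where $0\log0=0$. Let $\Gamma$ be its first positive value and $\gamma_i=\E[\Gamma^2]/(2\E[\Gamma])$.

\begin{theorem}\label{exact}
Fix $\alpha\ge0$, a problem, and an arm with $0<\mu_i<\mu^*$. Then $\E[N_i(T+1)]=n_i+\lo(1)$ as $T\to\infty$. If $X_1$ is non-arithmetic, that is, not concentrated on $c\mathbb{Z}$ for any $c>0$, then
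\begin{align*}
\E[N_i(T+1)]=\frac1{d_i}\left(\log T-\alpha\log\frac{\log T}{d_i}+\gamma_i-\frac{\sigma_i^2}{2\mu_i(1-\mu_i)}\right)+\so(1).
\end{align*}
\end{theorem}

\begin{remark}
Up to the factor $C_\alpha$ in the remainders, each term of Theorem~\ref{upper} is at most the corresponding term of \cite[Theorem~1]{honda}, for every admissible $\ep$. By \eqref{ni},
\begin{align*}
\limsup_{T\to\infty}\frac{\E[\regret(T)]-\sum_{i:\Delta_i>0}\Delta_i(\log T)/d_i}{\log\log T}\le-\alpha\sum_{i:\Delta_i>0}\frac{\Delta_i}{d_i},
\end{align*}
which proves the conjecture in \cite[Remark~2]{honda}. If all means are positive, Theorem~\ref{exact} shows that the limit exists and equality holds.
\end{remark}

\begin{remark}
Theorem~\ref{free} with $\alpha=0$ is \eqref{headline}. For $\alpha\le1/2$ the last term of Theorem~\ref{upper} is absorbed by the sum, and for $\alpha>1/2$ Theorem~\ref{lower} shows that its order cannot be reduced. On the problem and horizon of Theorem~\ref{lower}, KL-UCB+ has larger regret than KL-UCB by at least a constant times $\Delta^{-3/2}$, although it is the better of the two for all sufficiently large $T$.
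\end{remark}

We now turn to the proofs. The letters $C,c$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $\alpha$ and on the parameters $\beta,a$ below. We write $\E[Y;A]$ for the expectation of $Y$ times the indicator of $A$.

We have $d(x,y)=\int_x^y\frac{u-x}{u(1-u)}\rd u$. For $0\le x<y<1$ this gives
\begin{gather}
\frac{y-x}{2y}\log\frac{1-x}{1-y}\le d(x,y)\le\frac{y-x}{y}\log\frac{1-x}{1-y},\label{k1}\\
\min\{d(x,y),d(y,x)\}\ge\frac{(y-x)^2}{2y(1-x)}.\label{k2}
\end{gather}
For the lower bound in \eqref{k1}, use $u\le y$ and Chebyshev's integral inequality for the increasing functions $u-x$ and $1/(1-u)$. For the upper bound, use $(u-x)/u\le(y-x)/y$. We also use Pinsker's inequality and the standard bound
\begin{align}
d(x,y)\le\frac{(x-y)^2}{y(1-y)}\qquad(x\in[0,1],\ y\in(0,1)).\label{k3}
\end{align}

Let $y_n$ be the running averages of i.i.d.\ variables in $[0,1]$ with mean $p\in(0,1)$, and let $z\in(0,1)$. The process $\exp(nd(y_n,p)-nd(y_n,z))$ is a product of independent factors $(z/p)^r((1-z)/(1-p))^{1-r}$. Each has mean at most one, by convexity in $r$. Ville's inequality gives
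\begin{align}
\Pr[\exists n:\ nd(y_n,p)-nd(y_n,z)\ge x]\le\e^{-x}.\label{ville}
\end{align}
In particular, for $z>p$,
\begin{align}
\Pr[\exists n\ge n_0:\ y_n\ge z]\le\e^{-n_0d(z,p)},\label{chernoff}
\end{align}
and the same holds for the event $y_n\le z$ when $z<p$. For $0<\theta<p$ define
\begin{align*}
B_\beta(\theta)=\sup\left\{n^\beta\e^{nd(y_n,\theta)}:n\ge1,\ y_n\le\theta\right\},\qquad\sup\emptyset=0.
\end{align*}
It is nondecreasing in $\beta$ and $\theta$. In \cite{honda} the corresponding sum over $n$ is used. Our first lemma evaluates the supremum itself.

\begin{lemma}\label{wait}
Let $\beta>0$, $\theta\in[p/2,p)$ and $H=p(1-\theta)/(p-\theta)^2\ge1$. Then
\begin{align*}
\E[B_\beta(\theta)]\le C\Psi_\beta(H),\qquad\E\Big[\sqrt{B_\beta(\theta)}\Big]\le CH^{\beta/2}.
\end{align*}
\end{lemma}

\begin{proof}
Put $\rho=H^{-1/2}$. For $M\in\{1,2,4,\dots\}$ and integers $k\ge1$, let $A_{M,k}$ be the event that some $n\in[M,2M)$ satisfies $y_n\le\theta$ and $k-1\le nd(y_n,\theta)<k$. On this event take such an $n$, and write $y=y_n$ and $D=nd(y,\theta)$.

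Let $\chi=(\theta-y)/\sqrt{\theta(1-\theta)}$. By \eqref{k3}, $\chi\ge\sqrt{d(y,\theta)}$. By \eqref{k1} and $\log\frac1{1-\theta}\le\theta/\sqrt{1-\theta}$, also $\chi\ge d(y,\theta)$. Since $p\le2\theta$,
\begin{align*}
d(y,p)-d(y,\theta)\ge\int_\theta^p\frac{u-y}{p(1-\theta)}\rd u\ge\frac{\rho\chi}{\sqrt2}+\frac{\rho^2}2.
\end{align*}
Using $n\rho^2/2\ge\rho\sqrt n/3-1/18$ and $\sqrt D+1\ge\sqrt k$, we obtain
\begin{align}
nd(y,p)\ge D+\frac\rho3(\sqrt{nD}+D)+\frac{n\rho^2}2\ge k+\frac\rho3(\sqrt{Mk}+k)-2.\label{gain}
\end{align}

Next we approximate $y$ by a point of a small grid. Let $J=\lceil\sqrt M\rceil+1$ and $w=\pi/(2J)$. Write $y=\sin^2\phi$ and $\theta=\sin^2\phi_0$ with $\phi,\phi_0\in[0,\pi/2]$. Choose $\psi\in\{w,2w,\dots,(J-1)w\}$ with $|\phi-\psi|\le w$, and let $z=\sin^2\psi$. As $\sin2\psi\ge w$, we have $|\sin(\phi+\psi)|\le2\sin2\psi$. Hence \eqref{k3} gives
\begin{align*}
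nd(y,z)\le\frac{4n\sin^2(\phi-\psi)\sin^2(\phi+\psi)}{\sin^22\psi}\le16nw^2\le8\pi^2.
\end{align*}
The KL divergence dominates the squared Hellinger distance, so
\begin{align*}
k/M\ge d(y,\theta)\ge2-2\cos(\phi-\phi_0)\ge(\phi-\phi_0)^2/2.
\end{align*}
Thus $z$ belongs to a deterministic set of at most $C\sqrt k$ points. Applying \eqref{ville} to each of them and using \eqref{gain}, we get
\begin{align*}
\Pr[A_{M,k}]\le C\sqrt k\,\e^{-k-\rho k/3-\rho\sqrt{Mk}/3}.
\end{align*}
For $s>0$, the sum of $M^s\e^{-\rho\sqrt{Mk}/3}$ over powers of two $M$ is at most $(H/k)^s$ times a constant depending only on $s$. Therefore
\begin{align*}
\E[B_\beta(\theta)]&\le\sum_{M,k}(2M)^\beta\e^k\Pr[A_{M,k}]\le CH^\beta\sum_kk^{1/2-\beta}\e^{-\rho k/3}\le C\Psi_\beta(H),\\
\E\Big[\sqrt{B_\beta(\theta)}\Big]&\le\sum_{M,k}(2M)^{\beta/2}\e^{k/2}\Pr[A_{M,k}]\le CH^{\beta/2}.\qedhere
\end{align*}
\end{proof}

From now on $p=\mu^*$, and $B_\beta$ is built from the rewards of arm $i^*$. For any arm $j$, $n=N_j(t)$ and $\theta\in(0,1)$,
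\begin{align}
\ucb_j(t)\le\theta\iff\muhat_{j,n}\le\theta\ \text{ and }\ nd(\muhat_{j,n},\theta)\ge f(t,n).\label{score}
\end{align}
Consequently,
\begin{align}
\ucb_{i^*}(t)\le\theta\ \Longrightarrow\ t\le B_\alpha(\theta).\label{stuck}
\end{align}
Fix a suboptimal arm $i$. We abbreviate $\mu=\mu_i$, $\Delta=\Delta_i$, $h=h_i$, $I=d_i$ and $N=N_i(T+1)$, and put
\begin{align*}
L=n_iI,\qquad m=\lceil n_i/2\rceil,\qquad b=\log\frac{1-\mu}{1-p}.
\end{align*}
Then $f(T,n)=\max\{0,L+\alpha\log(n_i/n)\}$, and \eqref{k1} and \eqref{k2} give
\begin{align}
I\le b,\qquad1/I\le2h,\qquad b/I\le2p/\Delta\le2h.\label{scales}
\end{align}
The walk \eqref{walk} has drift $I$ and increments at most $b$. It satisfies
\begin{align*}
Z_n:=nd(\muhat_{i,n},p)=\ell_n+\xi_n,\qquad\text{where }\xi_n=nd(\muhat_{i,n},\mu)\ge0.
\end{align*}
For $a\in[-1,1]$ define the stopping time
\begin{align*}
\tau(a)=\min\{n\ge m:Z_n>f(T,n)+a\}.
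\end{align*}
It is at most the first $n\ge m$ with $\ell_n>\log T+1$. So it has finite mean, and Wald's identity gives
\begin{align}
I\,(\E[\tau(a)]-n_i)=\E[\ell_{\tau(a)}-L].\label{wald}
\end{align}
Let $W_i$ be the number of pulls of arm $i$ in the rounds $t\le B_\alpha(p-\Delta/2)$. The next lemma removes the slack from the leading term.

\begin{lemma}\label{reduce}
For $a\in(0,1]$,
\begin{align*}
\E[N]\le\E[\tau(a)]+17\,\E[W_i;W_i\ge m]+Ch\,\e^{-cn_i/h}.
\end{align*}
\end{lemma}

\begin{proof}
Let $\beta=\max\{\alpha,1/2\}$, $\kappa=2\beta+2$, $\theta_j=p-2^{-j}\Delta$ for $j\ge1$, and
\begin{align*}
G=\max\Big\{1,\ \sup_{j\ge1}\,2^{-\kappa j}h^{-\beta}B_\beta(\theta_j)\Big\}.
\end{align*}
Lemma~\ref{wait} applies to $\theta_j$ with $H\le4^jh$, so $\E[\sqrt G]\le1+C\sum_j2^{-j}\le C$. Let $S$ be the last $n$ with $|\muhat_{i,n}-\mu|>\Delta/4$, or $0$ if there is none. By \eqref{chernoff} and \eqref{k2}, $\Pr[S\ge uh]\le2\e^{-u/40}$. For a large constant $A=A(\alpha,a)\ge8\kappa$ put
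\begin{align*}
U'=\max\{S,Ah(1+\log G)\},\qquad U=\max\{U',W_i\}.
\end{align*}
Then $\Pr[U'\ge uh]\le C\e^{-cu}$ for all $u\ge0$. We claim that
\begin{align}
\text{if arm $i$ is pulled at $t\le T$ and $n=N_i(t)>U$, then }Z_n\le f(T,n)+a.\label{claim}
\end{align}

Write $x=\muhat_{i,n}$ and $V=\min\{\ucb_{i^*}(t),p\}$. Since $n>W_i$, we have $t>B_\alpha(\theta_1)$, and \eqref{stuck} gives $V>\theta_1$. Since $n>S$, we have $|x-\mu|\le\Delta/4$. Thus $x<V\le\ucb_i(t)$ and
\begin{align}
0<nd(x,V)\le f(t,n).\label{pull}
\end{align}
This proves \eqref{claim} if $V=p$. Otherwise $\theta_{j-1}<V\le\theta_j$ for some $j\ge2$, and \eqref{stuck} gives $t\le Gh^\beta2^{\kappa j}$. On the other hand, $t\ge n^\alpha\e^{nd(x,V)}$ by \eqref{pull}, and $t\ge n\ge h$. Taking the geometric mean of these two bounds if $\alpha<1/2$, we see that $t\ge h^\beta\e^{nd(x,V)/2}$ in all cases. Hence
\begin{align*}
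p-V\le2^{1-j}\Delta\le2\Delta G^{1/\kappa}\e^{-nd(x,V)/(2\kappa)}.
\end{align*}
Restricting the integral for $d(x,V)$ to $[\mu+\Delta/4,\theta_1]$ and $[\theta_1,V]$, and using $\Delta/p\ge1/h$, we have
\begin{align*}
d(x,V)\ge\frac1{32h}+\frac1{4h}\log\frac{1-\theta_1}{1-V}.
\end{align*}
Put $u=n/h\ge A(1+\log G)$. Since $u\ge8\kappa$ and $1-\theta_1\ge(1-\mu)/2$, the last two displays give
\begin{align*}
w:=\frac{p-V}{1-V}\le\frac{4\Delta}{1-\mu}\,G^{1/\kappa}\e^{-u/(64\kappa)}\le\frac{4\Delta}{1-\mu}\,\e^{-u/(128\kappa)}\le\frac12
\end{align*}
for large $A$. It follows that
\begin{align*}
n\big(d(x,p)-d(x,V)\big)\le n\,\frac{p-x}p\log\frac1{1-w}\le n\,\frac{5\Delta}{4p}\,2w\le10u\,\e^{-u/(128\kappa)}\le a
\end{align*}
for large $A$. Together with \eqref{pull}, this proves \eqref{claim}.

If $U<m$, then \eqref{claim} forbids a pull with $N_i(t)=\tau(a)$, so $N\le\tau(a)$. Now let $U\ge m$, and suppose that $n=N-1$ exceeds both $U$ and $n_i$. By \eqref{k1} and concavity of the logarithm, $d(\mu+\Delta/4,p)\ge\frac{3\Delta}{8p}\cdot\frac{3b}4\ge I/4$. So \eqref{claim} gives $nI/4\le Z_n\le L+1$, whence $n\le4n_i+8h\le16U$. Thus $N\le17U$ whenever $U\ge m$. We conclude that
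\begin{align*}
\E[N]\le\E[\tau(a)]+17\,\E[W_i;W_i\ge m]+17\,\E[U';U'\ge m],
\end{align*}
and the tail bound on $U'$ finishes the proof.
\end{proof}

\begin{lemma}\label{passage}
Fix $a\in[-1,1]$, and let $\tau=\tau(a)$ and $s=1/(8+4b)$.
\begin{enumerate}
\item[(i)] We have $\E[\tau]\le n_i+Ch$. More precisely,
\begin{align}
I(\E[\tau]-n_i)\le\frac{\e^{-3sL/8}}s+\E\big[f(T,\tau-1)-L+a+b-\xi_{\tau-1};\,\tau>m\big].\label{tauup}
\end{align}
\item[(ii)] Consider a sequence of problems and horizons along which $L\to\infty$, $n_i\mu(1-\mu)\to\infty$, $b$ is bounded, and $v=\sigma_i^2/(\mu(1-\mu))$ is fixed. Then $\tau/n_i\to1$ in probability, and both $\xi_{\tau-1}$ and $\xi_\tau$ converge in distribution to $v\chi_1^2/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Convexity in the reward gives $\E[\e^{-X_1}]\le1$. For $x\le b$ we have $x^2\le(2+b)(\e^{-x}-1+x)$. This is clear for $x\le0$, and for $x>0$ it follows from $\e^{-x}\ge(2-x)/(2+x)$. Hence
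\begin{align}
\E[X_1^2]\le(2+b)I.\label{var}
\end{align}
Since $\e^x\le1+x+x^2$ for $x\le1$, we get $\E[\e^{sX_1}]\le\e^{5sI/4}$. Using $x_+\le\e^{sx-1}/s$ and $mI\le L/2+b$, we obtain
\begin{align*}
\E[(\ell_m-L)_+]\le s^{-1}\e^{5smI/4-sL-1}\le s^{-1}\e^{-3sL/8}.
\end{align*}
On $\{\tau>m\}$ we have $\ell_\tau\le\ell_{\tau-1}+b\le f(T,\tau-1)+a+b-\xi_{\tau-1}$. So \eqref{wald} gives \eqref{tauup}. The right side of \eqref{tauup} is at most $9+5b+\alpha\log2$, and \eqref{scales} gives $\E[\tau]\le n_i+Ch$.

(ii) Let $n=\lfloor un_i\rfloor$. The process $n(\muhat_{i,n}-\mu)/\sqrt{n_i\mu(1-\mu)}$ has uniformly vanishing increments. By Donsker's theorem for triangular arrays, it converges weakly to $\sqrt v\,\omega(u)$, where $\omega$ is a standard Brownian motion. In particular, $|\muhat_{i,n}-\mu|/(\mu(1-\mu))\to0$ in probability, uniformly over $u\in[1/3,2]$. Taylor's formula for $d(\cdot,\mu)$ then gives the weak convergence of processes
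\begin{align}
\xi_{\lfloor un_i\rfloor}\Rightarrow\frac{v\,\omega(u)^2}{2u},\qquad u\in[1/3,2].\label{fclt}
\end{align}
By \eqref{var} and Kolmogorov's inequality, $\max_{n\le2n_i}|\ell_n-nI|/L\to0$ in probability. Thus $Z_{\lfloor un_i\rfloor}/L\to u$ in probability and $f(T,\lfloor un_i\rfloor)/L\to1$, both uniformly on $[1/3,2]$. This gives $\tau/n_i\to1$. The remaining assertions follow because the limit in \eqref{fclt} is continuous.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
Lemmas~\ref{reduce} and~\ref{passage} with $a=1$ give
\begin{align}
\E[N_i(T+1)]\le n_i+Ch_i+17\,\E[W_i].\label{perarm}
\end{align}
If $\alpha\le1/2$, then $\E[W_i]\le\E[B_{1/2}(p-\Delta_i/2)]\le Ch_i$ by Lemma~\ref{wait}, and we are done.

Let $\alpha>1/2$. For $j\ge0$, group the arms with $\Delta_i/\Delta_{\min}\in[2^j,2^{j+1})$. Only one arm is pulled per round, so the sum of $W_i$ over a nonempty group is at most $B_\alpha(p-2^{j-1}\Delta_{\min})$. Lemma~\ref{wait} applies to this level with $H\le2^{2-j}h_{\max}$. The function $\Psi_\alpha(x)/x^q$ is nondecreasing for $q=\min\{\alpha/2+3/4,3/2\}>1$. Therefore
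\begin{align*}
\sum_{i:\Delta_i>0}\Delta_i\E[W_i]\le C\sum_{j\ge0}2^{j+1}\Delta_{\min}2^{-jq}\Psi_\alpha(4h_{\max})\le C\Delta_{\min}\Psi_\alpha(h_{\max}).
\end{align*}
Combining this with \eqref{perarm} proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{free}]
It suffices to show $\Delta(\E[N]-n_i)\le C$ for each suboptimal arm. Let $\delta=1/(h\Delta)=\Delta/(p(1-\mu))$. If $\delta\le1/2$, then \eqref{k3} gives $Ih\le(1-\mu)/(1-p)\le2$.

We first show that there is $\delta_0=\delta_0(\alpha)\in(0,1/2]$ such that $\E[N]\le n_i$ whenever $\delta\le\delta_0$ and $T\ge h$. If not, there is a sequence of Bernoulli problems and horizons with $\delta\to0$, $T\ge h$ and $\E[N]>n_i$. Along it $\mu/p\to1$, $b\to0$ and $h\ge1/\delta\to\infty$. From
\begin{align*}
h\le T=n_i^\alpha\e^L\le(2hL)^\alpha\e^L
\end{align*}
we get $L\to\infty$, and so $n_i/h\ge L/2\to\infty$. Also $h\mu(1-\mu)=\mu/(p\delta^2)\to\infty$. Thus Lemma~\ref{passage}(ii) applies with $v=1$.

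Take $a=1/4$. The integrand in \eqref{tauup} is bounded above by a constant and converges in distribution to $1/4-\chi_1^2/2$. By Fatou's lemma,
\begin{align*}
\limsup I(\E[\tau(1/4)]-n_i)\le-1/4.
\end{align*}
For a fixed $\beta\in(\alpha,1/2)$, Lemma~\ref{wait} gives $\E[W_i]\le Ch^{\beta/2+3/4}=\so(h)$. Lemma~\ref{reduce} and $Ih\le2$ now yield $\limsup I(\E[N]-n_i)\le-1/4$, a contradiction.

If $\delta\le\delta_0$ and $\e^4\le T<h$, then $T^\alpha\e^{TI}\le\sqrt T\e^2\le T$, so $N\le T\le n_i$. If $T<\e^4$, then $N\le\e^4$. Finally, if $\delta>\delta_0$, then \eqref{perarm} and $\E[W_i]\le Ch$ give $\Delta(\E[N]-n_i)\le C\Delta h\le C/\delta_0$.
\end{proof}

The two remaining theorems need a converse to Lemma~\ref{reduce}.

\begin{lemma}\label{converse}
Consider a sequence of problems and horizons such that $K$ is fixed, $\mu$ and $p$ stay in a compact subset of $(0,1)$, $T\to\infty$ and $\Delta\ge1/\log T$. Constants may now also depend on $K$ and on this subset.
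\begin{enumerate}
\item[(i)] Fix $a\in[-1,1]$, and let $\tau=\tau(a)$, $R=Z_\tau-f(T,\tau)-a$ and $F=\{m<\tau\le2n_i\}$. Then $\Pr[F]\to1$, $\E[R^2+\xi_\tau^2;F]=\lo(1)$, and
\begin{align*}
I(\E[\tau]-n_i)=\E\big[a+R-\xi_\tau+\alpha\log(n_i/\tau);\,F\big]+\so(1).
\end{align*}
\item[(ii)] For fixed $a\in(0,1]$,
\begin{align*}
\E[\min\{N,2n_i\}]\ge\E[\tau(-a)]-\so(1)\ge n_i-\lo(\Delta^{-2}).
\end{align*}
\end{enumerate}
\end{lemma}

\begin{proof}
Here $I$ is of order $\Delta^2$, $n_i=\lo(\log^3T)$ and $L/\log T\to1$. The range of $X_1$ has length $\lo(\Delta)$. We call an event negligible if its probability is $\lo(T^{-c})$.

(i) Hoeffding's maximal inequality gives $\Pr[\max_{n\le m}\ell_n\ge3L/4]\le\e^{-cL}$. Chernoff's bound gives $\Pr[\max_{n\le m}\xi_n\ge L/8]\le2m\e^{-L/8}$. So outside a negligible event,
\begin{align}
Z_n<f(T,n)-1\quad\text{for all }n\le m.\label{early}
\end{align}
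For $n\ge3n_i/2$, Hoeffding's inequality gives $\Pr[\tau>n]\le\Pr[\ell_n\le L+1]\le\e^{-cnI}$. Hence $\E[\tau;F^c]=\lo(T^{-c})$. Since $|\ell_\tau|\le C\tau$, the event $F^c$ contributes $\so(1)$ to \eqref{wald}. On $F$ we have $\ell_\tau-L=a+R-\xi_\tau+\alpha\log(n_i/\tau)$, which gives the stated identity. Also, on $F$,
\begin{align*}
0<R\le b+\alpha\log2+\xi_\tau,\qquad\xi_\tau\le\max_{n\le2n_i}\frac{n^2(\muhat_{i,n}-\mu)^2}{m\mu(1-\mu)},
\end{align*}
by $\ell_\tau\le f(T,\tau-1)+a+b$ and \eqref{k3}. The last maximum has a bounded second moment by Hoeffding's maximal inequality.

(ii) Some arm $j$ is pulled at least $T^{3/4}/K$ times in the last $\lceil T^{3/4}\rceil$ rounds. Let $t$ be the last of these pulls, so that $N_j(t)\ge T^{2/3}$ for large $T$. Outside a negligible event, all empirical means with between $T^{2/3}$ and $T$ samples are at most $p+T^{-1/4}/2$. Pinsker's inequality then gives $\ucb_i(t)\le\ucb_j(t)\le p+T^{-1/4}$. By \eqref{score}, $n=N_i(t)\le N$ satisfies
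\begin{align*}
nd(\muhat_{i,n},p+T^{-1/4})\ge f(t,n)\ge f(T,n)-\so(1).
\end{align*}
If $N\le2n_i$, the left side is at most $Z_n+Cn_iT^{-1/4}$, and hence $Z_n>f(T,n)-a$ for large $T$. Under \eqref{early} this forces $n>m$ and so $\tau(-a)\le N$. Thus $\min\{N,2n_i\}\ge\min\{\tau(-a),2n_i\}$ outside a negligible event. Together with $\E[\tau;F^c]=\lo(T^{-c})$, this proves the first inequality. The second follows from (i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
Here $i=2$ and $p=1/2+\Delta$. Let $\theta=1/2-\Delta$, and let $k_0$ be a large constant depending only on $\alpha$. For an integer $k\in[k_0,1/(100\Delta)]$ put
\begin{align*}
g=k\Delta,\qquad M=\frac k{g^2}=\frac1{k\Delta^2},\qquad t_k=M^\alpha\e^k,\qquad k'=k+\alpha\log16.
\end{align*}
For small $\Delta$ we have $t_k\le T$. Write $y_n=\muhat_{1,n}$ and let
\begin{align*}
\nu=\min\{n\ge M/16:nd(y_n,\theta)>k'\}.
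\end{align*}
Let $E$ be the event that
\begin{align}
\nu\le M,\qquad0.9g\le\theta-y_\nu\le2.05g,\qquad\nu d(y_\nu,\theta)\le k'+1,\label{shape}
\end{align}
and that arm 1 is pulled at most $\nu$ times in the rounds $t\le t_k$. We show that
\begin{align}
\Pr[E]\ge c\sqrt k\,\e^{-k}.\label{rare}
\end{align}

For $z\in[1/2-2g,1/2-g]$, let $Q_z$ be the law of the experiment when arm 1 has distribution $\Ber(z)$. Put $t'=M^\alpha\e^{k/1000}$ and $n_0=\lceil6/g^2\rceil\le M/16$. Consider the events
\begin{align*}
E_1&=\{|y_n-z|\le g/20\text{ for all }n\ge M/16\},\\
E_2&=\{\ucb_2(t)>\theta\text{ for all }t>t'\},\\
E_3&=\{\muhat_{2,n}>1/2-g/2\text{ for all }n\ge n_0\},\\
E_4&=\{\text{arm 2 receives at least $n_0$ of the first $2n_0-1$ pulls}\}.
\end{align*}
By \eqref{chernoff} and Pinsker's inequality, $Q_z[E_1^c]\le2\e^{-k/3200}$ and $Q_z[E_3^c]\le\e^{-3}$. Next apply \eqref{score} and the second bound of Lemma~\ref{wait} to the rewards of arm 2, for which $H\le\Delta^{-2}=kM$. Markov's inequality gives $Q_z[E_2^c]\le Ck^{\alpha/2}\e^{-k/2000}$.

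If both arms had distribution $\Ber(1/2)$, then $E_4$ would have probability $1/2$ by symmetry. Couple that experiment with $Q_z$ so that the rewards of arm 2 and the tie-breaking coins agree, and the rewards of arm 1 are no larger under $Q_z$. The score is nondecreasing in the empirical mean. So in any round where the two experiments have equal counts, a pull of arm 1 under $Q_z$ implies a pull of arm 1 in the symmetric experiment. By induction $N_1(t)$ is never larger under $Q_z$, and $Q_z[E_4]\ge1/2$. For large $k_0$ we conclude that $Q_z[E_1\cap\dots\cap E_4]\ge1/4$.

We check that these four events imply $E$. On $E_1$, all $n\ge M/16$ satisfy $0.9g\le\theta-y_n\le2.05g$, and hence $1.6g^2\le d(y_n,\theta)\le9g^2$. So $\lceil M/16\rceil<\nu\le M$. The quantity $nd(y_n,\theta)$ is the maximum log-likelihood ratio against $\Ber(\theta)$, so it increases by at most $\log(1/\theta)\le1$ per step. This proves \eqref{shape}. Now consider a round $t\le t_k$ with $N_1(t)=\nu$. If $t>t'$, then $f(t,\nu)\le k'$ gives $\ucb_1(t)\le\theta<\ucb_2(t)$. If $t\le t'$, then $f(t,\nu)\le k/500$, and Pinsker's inequality gives
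\begin{align*}
\ucb_1(t)\le y_\nu+g\sqrt{8/500}<1/2-g/2.
\end{align*}
Since $N_1(t)\ge n_0$, the event $E_4$ gives $N_2(t)\ge n_0$, and then $E_3$ gives $\ucb_2(t)>1/2-g/2$. In both cases arm 1 is not pulled. Hence $Q_z[E]\ge1/4$.

Let $Q$ be the uniform mixture of the $Q_z$. The event $E\cap\{\nu=n\}$ depends on arm 1 only through its first $n$ rewards. The likelihood ratio of $Q$ to the true law for these rewards is
\begin{align*}
\frac1g\int_{1/2-2g}^{1/2-g}\e^{nd(y_n,p)-nd(y_n,z)}\rd z\le\frac{\e^{nd(y_n,p)}}g\sqrt{\frac\pi{2n}},
\end{align*}
by Pinsker's inequality. On $E\cap\{\nu=n\}$ we have $g\sqrt n\ge\sqrt k/4$ and
\begin{align*}
nd(y_n,p)\le nd(y_n,\theta)+20Mg\Delta\le k'+21.
\end{align*}
The ratio is thus at most $C\e^k/\sqrt k$ on $E$, and $Q[E]\ge1/4$ gives \eqref{rare}.

Let $\mathcal K$ be the set of integers in $[k_0,1/(100\Delta)]$ if $\alpha\ge3/2$, and in $[1/(200\Delta),1/(100\Delta)]$ otherwise. For large $k_0$ and small $\Delta$, every $k\in\mathcal K$ satisfies $t_{k+1}\ge2t_k$ and $t_k\ge8\Delta^{-3}\ge8\max\{n_2,M\}$. So $E$ implies $N\ge t_k/2$, and the intervals $(t_k/4,t_k/2]$ are disjoint and lie above $2n_2$. By \eqref{rare},
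\begin{align*}
\E[(N-2n_2)_+]\ge\sum_{k\in\mathcal K}\frac{t_k}4\Pr[N\ge t_k/2]\ge c\Delta^{-2\alpha}\sum_{k\in\mathcal K}k^{1/2-\alpha}\ge c\Psi_\alpha(\Delta^{-2}).
\end{align*}
By Lemma~\ref{converse}(ii) and $n_2d_2=\log T-\alpha\log n_2$,
\begin{align*}
\E[\min\{N,2n_2\}]\ge\frac{\log T}{d_2}-C\Delta^{-2}\log\frac1\Delta.
\end{align*}
Since $\alpha>1/2$, the last term is $\so(\Psi_\alpha(\Delta^{-2}))$. Adding the two bounds and multiplying by $\Delta$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{exact}]
The variable $W_i$ is dominated by $B_\alpha(p-\Delta/2)$, which is integrable and does not depend on $T$. So Lemmas~\ref{reduce} and~\ref{converse}(ii) give, for each $a\in(0,1]$,
\begin{align}
\E[\tau(-a)]-\so(1)\le\E[N]\le\E[\tau(a)]+\so(1).\label{sandwich}
\end{align}
With Lemma~\ref{converse}(i), this proves $\E[N]=n_i+\lo(1)$.

For the second assertion we use the nonlinear renewal theorem of Lai and Siegmund \cite{laisieg}, in the form of \cite[Theorem~4.1]{woodroofe}. Let $\ell_n$ be a non-arithmetic random walk with finite positive drift, and let $\zeta_n$ be a function of its first $n$ increments. Suppose that $\max_{k\le n}|\zeta_k|/n\to0$ in probability, and that for every $\ep>0$ there is $\eta>0$ with
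\begin{align*}
\Pr\Big[\max_{n\le k\le(1+\eta)n}|\zeta_k-\zeta_n|\ge\ep\Big]<\ep\quad\text{for all large }n.
\end{align*}
The theorem states that the overshoot of $\ell_n+\zeta_n$ at its first passage over a level tending to infinity converges in distribution. The limit has density $\Pr[\Gamma>x]/\E[\Gamma]$ on $x>0$, where $\Gamma$ is the first positive value of $\ell_n$. For the walk \eqref{walk}, its mean is $\gamma_i$.

Take $\zeta_n=\xi_n+\alpha\log n$. The first condition follows from the strong law of large numbers. The second follows from \eqref{fclt}, whose proof applies with any sequence tending to infinity in place of $n_i$. Fix $a\in[-1,1]$. By \eqref{early} and $\Pr[F]\to1$, with probability tending to one the first passage over $\log T+a$ occurs at $\tau(a)$ and has overshoot $R$. Lemma~\ref{passage}(ii) gives the limits of $\xi_{\tau(a)}$ and $\tau(a)/n_i$. Lemma~\ref{converse}(i) gives uniform integrability, and hence
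\begin{align*}
I(\E[\tau(a)]-n_i)\to a+\gamma_i-\frac{\sigma_i^2}{2\mu(1-\mu)}.
\end{align*}
We insert this in \eqref{sandwich}, let $a\downarrow0$, and use \eqref{ni}.
\end{proof}

\begin{remark}
The transition at $\alpha=1/2$ comes from two competing effects. The fluctuation $\xi_\tau$ of a suboptimal Bernoulli arm saves about $1/(2d_i)$ pulls, which is of order $\Delta^{-2}$. Underestimation of the optimal arm costs up to order $\Delta^{-\alpha-3/2}$ pulls for $0<\alpha<3/2$. At $\alpha=1/2$ the two orders agree. There Theorem~\ref{upper} gives the remainder $\lo(\sum_i\Delta_ih_i)$, and we have not determined whether Theorem~\ref{free} extends to this value. We have also not computed the constants $C_\alpha$.
\end{remark}

\end{document}
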